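# Exchanging the Noise Prior: When a Fixed Generator Can Be Given an Exact Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Wiese, Knobloch and Korn bounded the tails of a Lipschitz generative network by those of its i.i.d. noise. They also argued, informally, that the generated tail can be neither estimated nor adjusted by exchanging the noise. We examine how far this is true. First, we consider a ReLU network with a dominant input axis. We show that a change of the noise prior, arbitrarily small in total variation, makes the right tail of one output *exactly* equal to a prescribed generalized Pareto or Student tail beyond some threshold. Every ReLU output that is unbounded above and has at least three inputs acquires such an axis after a rotation of the latent space. Second, we construct a Lipschitz network with unbounded output for which no prior gives a Pareto, lognormal, exponential or Gaussian tail, even on the logarithmic scale. A second network obeys almost equal upper and lower linear bounds and still has no regularly varying tail under any prior. Finally, the tail index of a shallow ReLU network is NP-hard to approximate.

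## 1 Introduction

A generative network maps a vector $Z=(Z_1,\dots,Z_n)$ of i.i.d. variables through a Lipschitz function. We call the common law $\mu$ of the $Z_i$ the *noise prior*, and we write $g:\mathbb R^n\to\mathbb R$ for one output coordinate. A training sample says little about extreme values. Wiese, Knobloch and Korn [13] therefore ask that the model satisfy a *tail belief*, which is a distribution function $A=1-\bar A$ chosen by the statistician. For the right tail the requirement is

$$\mathbb P(g(Z)>x)=\bar A(x)\qquad\text{for all large }x. \tag{1}$$

Their Theorem 1 shows that a light-tailed prior cannot meet a heavy-tailed belief. The obvious remedy is to keep the network and exchange the prior. In their Section 4.3 they argue that this would call for a two-sided bound

$$K\|z\|_1\le g(z)-g(0)\le L\|z\|_1 . \tag{2}$$

Since $K$ is generally unavailable, they conclude that the tail cannot be estimated or adjusted, and they turn to a different architecture.

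This leaves a precise question: **given $g$ and $\bar A$, is there a prior for which (1) holds?** The difficulty is that a single law $\mu$ feeds all $n$ inputs. Thus (1) is an integral equation of degree $n$, and its solution must be a positive measure. We show that (2) is neither necessary nor sufficient for solving it.

## 2 Main Results

### 2.1 Exact Tails for ReLU Networks

By a *ReLU network* we mean a continuous function that is affine on each cell of an arrangement of finitely many hyperplanes. This covers all finite networks built from ReLU, leaky ReLU and maxout units. Such a function is eventually affine in each coordinate direction. For $y$ with $y_i=0$ and all large $t$,

$$g(te_i+y)=a_it+b_i(y). \tag{3}$$

We say that $g$ has a *dominant axis* if, possibly after replacing $z$ by $-z$, there is an $i$ such that $a_i>0$, $a_i>a_j$ for all $j\ne i$, and $b_i$ is affine.

A belief is of *regular Pareto type* if there are $\alpha,c_A,\theta_0>0$ such that, for large $x$,

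$$A'(x)=c_Ax^{-\alpha-1}+r(x),\qquad r^{(l)}(x)=O(x^{-\alpha-1-\theta_0-l})\quad\text{for every }l\ge0. \tag{4}$$

Examples are the generalized Pareto laws with positive shape and the Student, Burr and Fréchet laws. For measures, $\|\cdot\|$ denotes the total variation norm.

**Theorem 1.** *Let $g$ be a ReLU network with a dominant axis, and let $\bar A$ be of regular Pareto type. Let $\mu_0$ be a prior with a density, and let $\varepsilon>0$. Then there are a prior $\mu$ with $\|\mu-\mu_0\|\le\varepsilon$ and a number $x_0$ such that, for $Z\sim\mu^{\otimes n}$,*

$$\mathbb P(g(Z)>x)=\bar A(x)\qquad\text{for all }x\ge x_0 .$$

The joint law of all outputs moves by at most $n\varepsilon$ in total variation, so the trained fit is essentially preserved. The next statement shows how often the hypothesis holds.

**Corollary 2.** *The conclusion of Theorem 1 holds in the following cases.*

1. *For a fully connected ReLU architecture and Lebesgue-almost all weights, it holds for $g$ whenever $g$ is unbounded above on some coordinate axis.*
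2. *For every ReLU network $g$ that is unbounded above and has $n\ge3$, it holds for $z\mapsto g(Oz)$ with a suitable rotation $O$.*

Under a standard Gaussian prior, the rotation does not change the generated law.

### 2.2 Limits of Adjusting and Estimating the Tail

In [13] any Lipschitz function counts as a network. In that generality, adjusting the tail can be impossible.

**Theorem 3.**

1. *There is a $1$-Lipschitz $g:\mathbb R^2\to\mathbb R$, tending to infinity at infinity, with the following property. If $\Lambda=-\log\bar A$ is regularly varying and $\liminf_{x\to\infty}\Lambda(x)/\log x>0$, then no prior satisfies $-\log\mathbb P(g(Z)>x)\sim\Lambda(x)$.*
2. *For every $\varepsilon\in(0,1)$ there is a Lipschitz $g:\mathbb R^2\to\mathbb R$ that satisfies (2) with $K=1$ and $L=1+\varepsilon$, and for which no prior makes $\mathbb P(g(Z)>x)$ regularly varying of negative index.*

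Part 1 covers Pareto, lognormal, Weibull, exponential and Gaussian beliefs with a single network.

For ReLU networks the tail is determined by a combinatorial quantity that is hard to compute. Put $g_\infty(z)=\lim_{t\to\infty}g(tz)/t$. Let $k(g)$ be the least number of nonzero coordinates of a vector $z$ with $g_\infty(z)>0$.

**Proposition 4.** *Consider ReLU networks that are unbounded above.*

1. *If both tails of the prior are asymptotic to $cx^{-\beta}$ with $c,\beta>0$, then $\mathbb P(g(Z)>x)\sim K_\beta\,c^kx^{-k\beta}$. Here $k=k(g)$, and $K_\beta\in(0,\infty)$ depends only on $g$ and $\beta$.*
2. *For each fixed $\delta\in(0,1)$ it is NP-hard to distinguish $k(g)\le n^\delta$ from $k(g)\ge n-n^\delta$, even with one hidden layer and rational weights.*

Choose $\beta=\alpha/k$ and a suitable $c$ in part 1. Then every such network meets a belief of the form (4) *asymptotically*, with no dominant axis and no rotation.

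### 2.3 Structure

Section 3 reviews earlier work. Section 4 proves Theorem 1 and gives two examples that limit its extension. Section 5 proves Theorem 3 and Proposition 4, and Section 6 concludes. The lemmas and Corollary 2 are proved in Appendix A.

## 3 Related Work

Upper tail bounds of the kind proved in [13] were also obtained by Jaini et al. [5], Oriol and Miot [11], Liang et al. [8], and Tam and Dunson [12]. Heavy-tailed priors were proposed as a remedy in [5] and in the Pareto GAN of Huster et al. [3]. Lafon et al. [7] describe the extremes of ReLU networks under such priors, and Engelke et al. [1] survey the area. These results identify a tail class, a tail index or a limit measure. To our knowledge, none of them achieves the equality (1) for a given network, or exhibits an unbounded network that defeats all priors. The marginal flows of [13] achieve (1) by appending a quantile function, which requires an exactly uniform input.

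The closest work on the inverse problem is that of Jacobsen, Mikosch, Rosiński and Samorodnitsky [4]. They ask when regular variation of $\sum a_iZ_i$ forces regular variation of $Z_1$, and find that the zeros of $\sum a_i^{\alpha+i\tau}$ decide the matter. The same zeros appear in Lemma 7 and Example 10. Our question is the existence of an input law, for a nonlinear map and with exact equality.

Three further ideas are borrowed. Smoothing to recover lost derivatives goes back to Nash [10]. Proposition 4(1) is a routine case of hidden regular variation [9]. The reduction in Proposition 4(2) adds a gap to the kind of argument used for hardness of network verification [2, 6].

## 4 Exact Tails by Exchanging the Prior

### 4.1 Setup

Throughout, $|y|$ is the maximum norm. A hyperplane of $g$ is either parallel to $e_i$ or meets the line $te_i+y$ at $|t|=O(1+|y|)$. Beyond these crossings $g$ is affine on the line, and Lipschitz continuity makes the slope independent of $y$. Hence there is $C_0\ge1$ such that

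$$\text{(3) holds for }t\ge C_0(1+|y|),\qquad\text{and}\qquad |b_i(y)|\le C_0(1+|y|). \tag{5}$$

On each cell, $g(z)=\langle u,z\rangle+b$, so $\frac{d}{dt}\big(g(tz)/t\big)=-b/t^2$ there. Integrating over $t\ge1$ gives

$$\sup_z|g(z)-g_\infty(z)|<\infty. \tag{6}$$

For the proof of Theorem 1 we reflect and relabel the inputs so that $e_1$ is the dominant axis. Put $I=\{i:a_i>0\}$.

**Definition 5** (Smooth and Rough Functions). Let $S^{\beta,N}$ be the Banach space of $C^N$ functions on $[1,\infty)$ with finite norm

$$\|f\|_{\beta,N}=\max_{l\le N}\ \sup_x x^{\beta+l}|f^{(l)}(x)|.$$

Let $B^\sigma$ be the Banach space of measurable functions on $[1,\infty)$ with $\|f\|_\sigma=\operatorname{ess\,sup}x^\sigma|f(x)|<\infty$.

We first replace $\mu_0$ by a nearby law that can be deconvolved.

**Lemma 6.** *There are a compactly supported probability measure $\nu$ with $\|\nu-\mu_0\|\le\varepsilon/2$ and a finite signed measure $\nu'$ with all absolute moments finite such that $\nu*\nu'=\delta_0$.*

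If exactly one input is large, its density is carried to the output approximately by the operators

$$L_0u(x)=\sum_{i\in I}\frac1{a_i}\,u\Big(\frac x{a_i}\Big),\qquad L_1v(x)=\sum_{i\in I}\frac1{a_i}\int v\Big(\frac{x-b_i(y)}{a_i}\Big)\,\nu^{\otimes(n-1)}(dy).$$

The first ignores the other inputs, which is accurate only for smooth densities. It maps $z^{-s}$ to $M(s)x^{-s}$, where $M(s)=\sum_{i\in I}a_i^{s-1}$.

### 4.2 Results and Derivations

We use $L_0$ to correct errors that are smooth, and $L_1$ to correct errors that decay fast.

**Lemma 7.** *Let $\beta,\eta>0$. There is an integer $p\ge1$ such that for every $N$ there is a bounded linear map*

$$T_0:\{f\in S^{\beta+\eta,N+p}: f=0\text{ on }[1,2]\}\to S^{\beta,N}$$

*with $L_0T_0f=f$ on $[1+a_1,\infty)$.*

**Lemma 8.** *For every sufficiently large $\sigma$ there are a number $x_\sigma$ and a bounded linear map $T_1:B^\sigma\to B^\sigma$ with $L_1T_1f=f$ on $[x_\sigma,\infty)$.*

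The last lemma controls the events on which several inputs are large. We enlarge $C_0$, depending only on $g$, so that it holds as well.

**Lemma 9.** *Let $\emptyset\neq J\subset\{1,\dots,n\}$, $y\in\mathbb R^{J^c}$, $\gamma>1$ and $\xi>0$. For $j\in J$ let $f_j$ be a measurable function on $[0,\infty)$ with $|f_j(z)|\le K_j(\xi+z)^{-\gamma}$. On $x>C_0(1+|y|)$, the image of $\prod_{j}f_j(z_j)\,dz$ under $g(\cdot,y)$ has a density $D$ with*

$$|D(x)|\le C\,\xi^{-1-|J|(\gamma-1)}\prod_jK_j .$$

*Suppose also that $f_j\in C^N$ and $z^l|f_j^{(l)}(z)|\le K_j(\xi+z)^{-\gamma}$ for $l\le N$. Then $D\in C^N$, and $x^l|D^{(l)}(x)|$ obeys the same bound for $l\le N$. The constant $C$ depends only on $g,\gamma,N$.*

*Proof of Theorem 1.*

**Step 1: a family of priors.** Put $\gamma=\alpha+1$. Fix $0<\theta<\min(\alpha,1,\theta_0)$ and put $\eta=\theta/4$. Take $p$ from Lemma 7 with $\beta=\gamma+\eta$, and take $\sigma\ge\gamma+\eta$ from Lemma 8. Then put $\kappa=\eta/(p+1)$ and choose $N$ with $\kappa(N-1)\ge\sigma$.

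Give $S^{\gamma+\eta,N}\times B^\sigma$ the maximum of the two norms. For $(u,v)$ in the ball of radius $2$ and a large number $R$, define

$$\tilde u(z)=\frac{c_A}{M(\gamma)}z^{-\gamma}+u(z),\qquad h=\tilde u+v,$$

$$\mu=\Big(1-\int_R^\infty h\Big)\nu+h(z)\mathbf 1_{[R,\infty)}(z)\,dz .$$

Below, the constants $C$ do not depend on $R$, on $(u,v)$, or on the scale $X$ introduced in Step 2.

For large $R$ we have $0<h(z)\le Cz^{-\gamma}$ on $[R,\infty)$ and $\operatorname{supp}\nu\subset[-R,R]$. So $\mu$ is a probability measure, and

$$\|\mu-\nu\|\le CR^{-\alpha},\qquad\int|z|^\theta\,d\mu\le C,\qquad L_0\tilde u=c_Ax^{-\gamma}+L_0u. \tag{7}$$

In particular $\|\mu-\mu_0\|\le\varepsilon$ for large $R$.

**Step 2: the output density at one scale.** Fix $\delta\in(0,1)$, depending only on $g$, such that for all large $X$

$$C_0(1+2\delta X)\le X/8,\qquad g(z)<X/4\ \text{ whenever }|z|\le C_0(1+2\delta X). \tag{8}$$

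Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. For $X\ge R/\delta$, write $\chi_X=\chi(\cdot/(\delta X))$ and split the prior into a high and a low part:

$$\mu=\chi_Xh\,dz+\mu_X .$$

The low part $\mu_X$ is a positive measure on $[-2\delta X,2\delta X]$. Its mass is $1-O(X^{-\alpha})$, and $\|\mu_X-\nu\|\le CR^{-\alpha}$.

We expand $\mu^{\otimes n}$ according to the set $J$ of high factors, and compute the image of each term on the interval $I_X=(X/4,4X)$.

*No high factor.* By (8) this term contributes nothing.

*One high factor.* Let $|y|\le2\delta X$, $t\ge0$ and $x\in I_X$. By (5) and (8), the equation $g(te_i+y)=x$ holds exactly when $i\in I$ and $t=(x-b_i(y))/a_i$. In that case $\chi_X(t)=1$. These terms therefore have total density

$$\sum_{i\in I}\frac1{a_i}\int h\Big(\frac{x-b_i(y)}{a_i}\Big)\,\mu_X^{\otimes(n-1)}(dy). \tag{9}$$

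Insert $h=\tilde u+v$. The part coming from $v$ differs from $L_1v$ by at most $CR^{-\alpha}X^{-\sigma}$.

For the part coming from $\tilde u$, apply the mean value theorem. For $l\le N-1$, the $l$-th derivative of its difference from $L_0\tilde u$ is at most

$$CX^{-\gamma-l}\Big(X^{-\alpha}+\sum_{i\in I}\int\frac{|b_i(y)|}{X}\,\mu_X^{\otimes(n-1)}(dy)\Big)\le CX^{-\gamma-\theta-l}.$$

The last step uses $|b_i|/X\le(|b_i|/X)^\theta$ together with (5) and (7).

*At least two high factors.* Write each high factor as $\chi_X\tilde u+\chi_Xv$ and expand. Apply Lemma 9 with $\xi=\delta X$, and integrate over the low coordinates $y$.

A factor $\chi_X\tilde u$ meets the derivative hypothesis with $K_j=C$. A factor $\chi_Xv$ meets the first hypothesis with $K_j=CX^{\gamma-\sigma}$. Hence a term without a factor $\chi_Xv$ has $l$-th derivative at most $CX^{-\gamma-\alpha-l}$ for $l\le N$. Every other term is at most $CX^{-\sigma-\alpha}$.

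Combining these bounds with (4) and (7), the law of $g(Z)$ has a density $D$ on $I_X$, and

$$D-A'=L_0u+L_1v+E_X+F_X, \tag{10}$$

where

$$|E_X^{(l)}|\le CX^{-\gamma-4\eta-l}\quad(l\le N-1),\qquad |F_X|\le CR^{-\alpha}X^{-\sigma}.$$

**Step 3: trading decay for derivatives.** Lemma 7 needs $N+p$ derivatives, and we control only $N-1$ derivatives of $E_X$. We therefore mollify $E_X$ and move the remainder into the rough error.

Take $\zeta\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\zeta(x/2^j)=1$ for $x>0$, and put $\tilde E_X=\zeta(\cdot/X)E_X$. Take $\phi\in C_c^\infty((-1,1))$ with integral $1$ and vanishing moments of orders $1,\dots,N-2$. Put $\phi_X(x)=X^{\kappa-1}\phi(X^{\kappa-1}x)$. Summing over the powers of two $X\ge R/\delta$, define

$$E=\sum_X\phi_X*\tilde E_X,\qquad F=\sum_X\Big(\zeta(\cdot/X)F_X+\tilde E_X-\phi_X*\tilde E_X\Big).$$

For large $R$, each summand is supported in $I_X$.

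For $l\le N+p$, at most $p+1$ derivatives need to fall on $\phi_X$. This gives

$$|(\phi_X*\tilde E_X)^{(l)}|\le CX^{-\gamma-4\eta-l+\kappa(p+1)}=CX^{-\gamma-3\eta-l}.$$

Taylor's formula gives

$$|\tilde E_X-\phi_X*\tilde E_X|\le CX^{-\gamma-4\eta-\kappa(N-1)}\le CX^{-\sigma-\eta}.$$

The intervals $I_X$ have bounded overlap, so

$$\|E\|_{\gamma+2\eta,N+p}+\|F\|_\sigma\le CR^{-\eta}. \tag{11}$$

By (10), we also have

$$D-A'=L_0u+L_1v+E+F\qquad\text{a.e. on }[2R/\delta,\infty). \tag{12}$$

**Step 4: the fixed point.** Define $\Psi(u,v)=(-T_0E,\,-T_1F)$. By (11), $\|\Psi\|\le CR^{-\eta}$ on the ball of radius $2$.

All factors in Step 2 depend affinely on $(u,v)$. Along any segment in this ball, $\Psi$ is therefore a polynomial of degree at most $n$. By Lagrange interpolation, the derivative at $0$ of such a polynomial is at most a constant $C_n$ times its supremum on $[-1,1]$. Hence $\Psi$ is $CR^{-\eta}$-Lipschitz on the unit ball.

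For large $R$, the map $\Psi$ is thus a contraction of the closed unit ball. At its fixed point, $L_0u=-E$ and $L_1v=-F$ for large $x$. By (12), $D=A'$ almost everywhere on a half-line. Integrating from $x$ to $\infty$ proves the theorem. ∎

The first example below shows that the power rate in (4) cannot be weakened to a logarithmic one. The second shows that the theorem cannot prescribe both tails at once.

**Example 10.** The network $g(z)=\max(2z_1,z_2,z_3)$ has a dominant axis. For large $x$ let

$$\bar A(x)=\frac1x\Big(1+\frac{\cos(\pi\log_2x)}{\log_2x}\Big).$$

Then $A'=x^{-2}+r$ with $r^{(l)}=O(x^{-2-l}/\log x)$ for all $l$.

Suppose that a prior with distribution function $H$ satisfies (1). Then $H(x/2)H(x)^2=A(x)$ for large $x$. The nonnegative numbers $y_j=-2^j\log H(2^j)$ therefore obey

$$2(y_{j-1}+y_j)=1+(-1)^j/j+O(2^{-j}).$$

For odd $j$ this gives $2(y_j-y_{j-2})=-1/j-1/(j-1)+O(2^{-j})$. So $y_j\to-\infty$ along odd $j$, a contradiction.

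**Example 11.** The network $g(z)=2z_1-z_2$ has a dominant axis. For any prior there are $c,C>0$ such that, for $x>0$, both $\mathbb P(g(Z)>x)$ and $\mathbb P(g(Z)<-x)$ lie between $c\,\mathbb P(|Z_1|>x+C)$ and $2\,\mathbb P(|Z_1|>x/3)$. Hence no prior gives left and right Pareto tails with different indices.

## 5 Obstructions to Adjusting and Estimating the Tail

### 5.1 Networks That Defeat Every Prior

Write $\bar G(x)=\mathbb P(g(Z)>x)$ and $\bar H(x)=\mathbb P(|Z_1|>x)$.

*Proof of Theorem 3(1).* Put $x_1=1$, $y_j=\exp(\exp x_j)$ and $x_{j+1}=y_j^2$. Let $\psi(t)$ be the Lebesgue measure of $[0,t]\setminus\bigcup_j[x_j,y_j]$. Then $\psi$ is nondecreasing and $1$-Lipschitz. For $j\ge2$,

$$x_j-\sqrt{x_j}<\psi(x_j)=\psi(y_j)\le x_j .$$

Define

$$g(z)=\max\big\{\min(|z_1|,|z_2|),\ \psi(|z_1|),\ \psi(|z_2|)\big\}.$$

This function is $1$-Lipschitz and tends to infinity at infinity.

For every prior we have $\bar H(y_j)^2\le\bar G(y_j)$ and $\bar H(x_j)\le\bar G(x_j-\sqrt{x_j})$. Moreover, $g(Z)>x_j$ requires that both $|Z_i|$ exceed $x_j$, or that one of them exceeds $y_j$. Therefore

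$$\bar G(x_j)\le\bar G(x_j-\sqrt{x_j})^2+2\,\bar G(y_j)^{1/2}. \tag{13}$$

Suppose that $-\log\bar G\sim\Lambda$. Regular variation gives $\Lambda(x_j-\sqrt{x_j})\sim\Lambda(x_j)$, and it bounds $\Lambda(x_j)$ by a power of $x_j$. On the other hand, $\Lambda(y_j)\ge ce^{x_j}$. So the right side of (13) is $\exp(-(2+o(1))\Lambda(x_j))$, while the left side is $\exp(-(1+o(1))\Lambda(x_j))$. This is a contradiction. ∎

*Proof of Theorem 3(2).* Let $\varphi(1)=1$, and let $\varphi$ have slope $1+\varepsilon$ on $[1,3/2]$ and slope $1-\varepsilon$ on $[3/2,2]$. Extend it to $[0,\infty)$ by $\varphi(2t)=2\varphi(t)$. Then $\varphi$ is increasing and Lipschitz, with $t\le\varphi(t)\le(1+\varepsilon)t$. So

$$g(z)=|z_1|+\varphi(|z_2|)$$

satisfies (2) with the stated constants.

Suppose that $\bar G$ is regularly varying of index $-\alpha<0$. Put $S(x)=\bar H(x)+\bar H(\varphi^{-1}(x))$. The two summands of $g(Z)$ are independent and nonnegative. For every $\delta\in(0,1)$ we therefore have

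$$S(x)-\bar G(x)^2\le\bar G(x)\le S((1-\delta)x)+\bar G(\delta x)^2 .$$

It follows that $S\sim\bar G$.

The functions $t\mapsto\bar H(2^jt)/\bar G(2^j)$ are nonincreasing on $[1,2]$ and bounded by $1$. By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $U$. With $f(t)=t^{-\alpha}$, the limit satisfies

$$U(t)+U(\varphi^{-1}(t))=f(t),\qquad 1\le t\le2 .$$

For $t\in(1,2)$, the iterates $t_j=\varphi^j(t)$, $j\in\mathbb Z$, increase from $1$ to $2$. They obey $f(t_{j+1})-f(t_j)=U(t_{j+1})-U(t_{j-1})$. The sums over even $j$ and over odd $j$ both telescope to $U(2-)-U(1+)$. Consequently

$$\Delta(t):=\sum_{j\in\mathbb Z}(-1)^j\big(f(t_{j+1})-f(t_j)\big)=0\qquad\text{for all }t\in(1,2).$$

We now show that $\Delta$ has a kink at $t=3/2$. Near that point, $dt_j/dt=(1+\varepsilon)^j$ for $j\le0$. For $j\ge1$ we have $dt_j/dt=(1\pm\varepsilon)(1-\varepsilon)^{j-1}$, with the plus sign on the left and the minus sign on the right. These derivatives are summable, so we may differentiate term by term. The two one-sided derivatives of $\Delta$ differ in absolute value by

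$$4\varepsilon\alpha\,\Big|\sum_{j\ge1}(-1)^j\,t_j^{-\alpha-1}(1-\varepsilon)^{j-1}\Big| .$$

The series alternates, and its terms strictly decrease in absolute value. So its sum is nonzero, which contradicts $\Delta\equiv0$. ∎

### 5.2 The Cost of Estimating the Tail

*Proof of Proposition 4(1).* By (6), $g_\infty$ is positive somewhere, and it suffices to treat $g_\infty$ in place of $g$. Let $L$ be its Lipschitz constant for the maximum norm.

If $g_\infty(z)>1/2$, then setting all coordinates of modulus at most $1/(2L)$ to zero leaves $g_\infty$ positive. So at least $k$ coordinates of $z$ exceed $1/(2L)$ in modulus. With $\rho(dz)=\beta|z|^{-\beta-1}dz$, the number

$$K_\beta=\sum_{|J|=k}\rho^{\otimes J}\{z\in\mathbb R^J:g_\infty(z,0)>1\}$$

is therefore finite. It is positive because one of these open sets is nonempty. Replacing the level $1$ by $t>0$ multiplies the sum by $t^{-k\beta}$, so the positive level sets are null.

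Fix $0<\delta<1/(2L)$. The probability that more than $k$ of the $|Z_j|$ exceed $\delta x$ is $O(x^{-(k+1)\beta})$. If exactly those in $J$ do, then $|g_\infty(Z)-g_\infty(Z_J,0)|\le L\delta x$.

On $\{\min_{j\in J}|z_j|>\delta\}$, the measures $x^{k\beta}\,\mathbb P(Z_J/x\in\cdot)$ converge weakly to $c^k\rho^{\otimes J}$. The other coordinates are independent of $Z_J$, and they are at most $\delta x$ in modulus with probability tending to one. So all limit points of $x^{k\beta}\,\mathbb P(g_\infty(Z)>x)$ lie between the two numbers $c^kK_\beta(1\pm L\delta)^{-k\beta}$. Let $\delta\to0$. ∎

*Proof of Proposition 4(2).* Take a 3-CNF formula with $m$ variables, where $m$ is large, and let $n=(m+1)^{\lceil1/\delta\rceil}$. Name the inputs $z_0,z_1,\dots,z_m$ and $w_1,\dots,w_{n-m-1}$. Represent the two literals of variable $i$ by $z_i$ and $z_0-z_i$. For a clause $Q$, let $s_Q$ be the sum of its literals. Put

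$$d(t)=|t|+|t-z_0|-|t-z_0/2|-|z_0|/2=\operatorname{dist}(t,\{0,z_0\}),$$

$$g=z_0-10\Big(\sum_{i=1}^md(z_i)+d(w_1)+\sum_j|w_j-w_1|+\sum_Q(z_0-w_1-s_Q)_+\Big).$$

This is a network of polynomial size with one hidden layer, and $g=g_\infty$. It equals $1$ when $z_0$ and all $w_j$ equal $1$ and the other inputs vanish. So it is unbounded above.

A satisfying assignment, together with $z_0=1$ and $w=0$, gives $g=1$. In that case $k(g)\le m+1\le n^\delta$.

Now let the formula be unsatisfiable, and take a point with $g>0$. Then $z_0>0$, and we scale to $z_0=1$. Each summand in the bracket is then below $0.1$.

If $|w_1|<0.1$, then every $s_Q$ exceeds $0.8$, and rounding the $z_i$ satisfies all clauses. This is impossible. So $w_1>0.9$, and every $w_j$ is nonzero. Hence $k(g)\ge n-m\ge n-n^\delta$. ∎

## 6 Conclusion

The inability to adjust tails described in [13] is real for general Lipschitz networks. For regularly varying beliefs it persists even when nearly equal constants in (2) are known. For ReLU networks with a dominant axis it disappears: one tail of one output can be made to meet any belief of regular Pareto type exactly, at an arbitrarily small cost in total variation.

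Theorem 1 is an existence result. Its prior has a small atom, and we give no useful bound on the threshold $x_0$. For unbounded ReLU networks without a dominant axis, we obtain exact equality only after a rotation (for $n\ge3$), and asymptotic equality without one. Whether the rotation can always be avoided remains open.

## A Proofs

*Proof of Lemma 6.* Choose a probability density $f\in C_c^\infty$ within $\varepsilon/4$ of $\mu_0$. Choose a point $z_*$ different from the mean of $f$, and put

$$\Phi(\tau)=\int e^{i\tau(z-z_*)}f(z)\,dz .$$

The function $\operatorname{Im}\Phi$ is real-analytic and has nonzero derivative at $0$. So $\Phi$ takes only countably many real values on $\mathbb R$. We can therefore pick $w\in(0,\min(1,\varepsilon/8))$ such that $w+(1-w)\Phi$ has no real zero.

Put $\nu=w\delta_{z_*}+(1-w)f\,dz$. Since $\Phi$ is a Schwartz function, $1/(w+(1-w)\Phi)$ equals $1/w$ plus a Schwartz function. Hence the reciprocal of the characteristic function of $\nu$ is the Fourier transform of a point mass plus a Schwartz density. This measure is $\nu'$. ∎

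*Proof of Lemma 7.* We first find a vertical line on which $1/M$ grows at most polynomially.

Choose $\beta_0>\beta+\eta$ with $a_1^{\beta_0-1}\ge2\sum_{i\in I\setminus\{1\}}a_i^{\beta_0-1}$, and put $\varrho=\beta_0-\beta+1$. Consider discs centred at $\beta_0+i\tau$. Uniformly in $\tau\in\mathbb R$, the function $|M|$ is bounded below at the centre and bounded above on the disc of radius $3\varrho$. By Jensen's formula, the disc of radius $2\varrho$ contains at most $q$ zeros $s_j$, counted with multiplicity, where $q$ is independent of $\tau$.

The quotient $M(s)/\prod_j(s-s_j)$ has no zeros in that disc. It is uniformly bounded there by the maximum principle, and it is bounded below at the centre. By Harnack's inequality for the logarithm of its modulus, it is bounded below on the disc of radius $\varrho$. Writing $\mathcal Z$ for the zero set of $M$, we obtain

$$|M(s)|\ge c\,\min\big(1,\operatorname{dist}(s,\mathcal Z)\big)^q\qquad\text{for }\beta\le\operatorname{Re}s\le\beta+\eta .$$

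The same count shows that $\sum(1+|\operatorname{Im}s_j|)^{-2}<\infty$, where the sum runs over the zeros within distance $1$ of this strip. For small $c'>0$, the intervals with centres $\operatorname{Re}s_j$ and radii $c'(1+|\operatorname{Im}s_j|)^{-2}$ therefore miss some $\beta'\in(\beta,\beta+\eta)$. On the line $s=\beta'+i\tau$ we then have

$$|M(s)|\ge c(1+|\tau|)^{-2q}.$$

Put $p=2q+2$. On this line define

$$\hat f(s)=\int_1^\infty f(x)x^{s-1}dx,\qquad T_0f(z)=\frac1{2\pi}\int_{\mathbb R}\frac{\hat f(s)}{M(s)}\,z^{-s}\,d\tau .$$

Integration by parts gives $|\hat f(s)|\le C(1+|\tau|)^{-N-p}\|f\|_{\beta+\eta,N+p}$. So we may differentiate $l\le N$ times under the integral, and

$$|(T_0f)^{(l)}(z)|\le Cz^{-\beta'-l}\,\|f\|_{\beta+\eta,N+p}.$$

Applying $L_0$ cancels the factor $1/M(s)$, and Mellin inversion returns $f$. ∎

*Proof of Lemma 8.* Let $\lambda$ be the law of $b_1(Y)/a_1$ for $Y\sim\nu^{\otimes(n-1)}$. Since $b_1$ is affine, $\lambda$ is a convolution of a point mass with dilates of $\nu$. By Lemma 6 it has a convolution inverse $\lambda'$ with all absolute moments finite.

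For functions $v$ on $\mathbb R$ we have $a_1L_1v(a_1z)=(\lambda*v)(z)+Qv(z)$, where

$$Qv(z)=\sum_{i\in I\setminus\{1\}}\frac{a_1}{a_i}\int v\Big(\frac{a_1z-b_i(y)}{a_i}\Big)\,\nu^{\otimes(n-1)}(dy).$$

The measure $\nu$ has compact support, and $a_1>a_i$ for $i\neq1$. So there is $\varkappa>1$ such that, for large $z$, all arguments of $v$ in $Qv(z)$ are at least $\varkappa z$.

Use the weight $\omega(z)=\max(z,\varrho)^{-\sigma}$ on $\mathbb R$, with $\varrho$ large, and the norm $\operatorname{ess\,sup}|v|/\omega$. The operator $v\mapsto\mathbf 1_{[\varrho,\infty)}Qv$ has norm at most $\varkappa^{-\sigma}\sum_{i\in I}a_1/a_i$. For large $\sigma$ this is at most $1/(4\|\lambda'\|)$.

Fix such a $\sigma$. We have $\omega(z-t)\le(1+|t|/\varrho)^\sigma\omega(z)$. So convolution with $\lambda'$ has norm at most $2\|\lambda'\|$ once $\varrho$ is large. The equation

$$v=\lambda'*\Big(\mathbf 1_{[\varrho,\infty)}\big(a_1f(a_1\,\cdot)-Qv\big)\Big)$$

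is therefore solved by a Neumann series, and $v$ depends linearly and boundedly on $f\in B^\sigma$.

Convolving with $\lambda$ gives $L_1v=f$ on $[a_1\varrho,\infty)$. For large $x$, the value $L_1v(x)$ involves only the restriction of $v$ to $[1,\infty)$. We take this restriction as $T_1f$. ∎

*Proof of Lemma 9.* Cut the orthant $[0,\infty)^J$ along the hyperplanes of $g(\cdot,y)$, and keep the part of each cell on which $g\ge0$. Up to a null set, this gives a bounded number of full-dimensional polyhedra $P$.

Their defining inequalities have normals from a finite list and right-hand sides of size $O(1+|y|)$. On each $P$, the function $g(\cdot,y)$ is an affine function $\ell$ whose gradient also comes from a finite list. By Cramer's rule, the vertices of $P$ have norm $O(1+|y|)$. For large $C_0$, we thus have $\ell\le C_0(1+|y|)/2$ at every vertex.

*The bound on $D$.* If $\ell$ is constant, then $P$ contributes nothing above $C_0(1+|y|)$. Otherwise $\ell$ depends on some $z_j$. Taking $\ell$ as a coordinate in place of $z_j$ bounds the density by $C\|f_j\|_\infty\prod_{i\ne j}\|f_i\|_1$. This is the first claim.

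*The bound on the derivatives.* The polyhedron $P$ contains no line. Triangulating the closed cone over $P\times\{1\}$ divides $P$ into finitely many pieces. Each piece is the direct sum of a simplex spanned by vertices of $P$ and a simplicial cone spanned by recession directions of $P$.

These directions have nonnegative coordinates. The function $\ell$ has nonnegative slope along them, because $\ell\ge0$ on $P$. A piece on which all these slopes vanish contributes nothing.

On any other piece, normalize the directions of positive slope, say $m+1$ of them, to have slope $1$. Write each point as $z=o+tq$ with $t\ge0$. Here $q$ is a convex combination of these $m+1$ directions, and $o$ lies in the sum of the simplex and the cone of the remaining directions. Lebesgue measure then takes the form $t^m\,dt\,\pi(do,dq)$ for some measure $\pi$, and $\ell(z)=\ell(o)+t$.

For $x>C_0(1+|y|)$ we have $0\le\ell(o)\le x/2$. The piece therefore contributes the density

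$$\int t^m\prod_{j\in J}f_j(o_j+tq_j)\,\pi(do,dq),\qquad t=x-\ell(o)\in[x/2,x]. \tag{14}$$

We have $0\le tq_j\le o_j+tq_j$. So the $l$-th derivative of the integrand with respect to $x$ is at most

$$Cx^{-l}\,t^m\prod_{j\in J}K_j(\xi+o_j+tq_j)^{-\gamma}. \tag{15}$$

Apart from the factor $Cx^{-l}$, this is the integrand of (14) for the functions $K_j(\xi+z)^{-\gamma}$. The first claim bounds its integral for almost every $x$.

When $x$ changes by a factor of at most $2$, the expression (15) changes by a bounded factor. So the bound holds for every $x$, and dominated convergence justifies differentiating under the integral. Summing over the pieces and over $P$ proves the second claim. ∎

*Proof of Corollary 2.* In both cases we exhibit a dominant axis.

(1) Fix an activation pattern. Each pre-activation, and the output, is then affine in $z$. Its $j$-th partial derivative has the form $\sum_mW_{mj}P_m$. Here $W$ is the first weight matrix, and the $P_m$ are polynomials in the later weights that do not depend on $j$.

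There are finitely many patterns, and a nonzero polynomial vanishes only on a null set. So for almost all weights:

- each of these affine functions is either constant or has all partial derivatives nonzero;
- for $i\neq j$, the $i$-th derivative of the output under one pattern equals its $j$-th derivative under any pattern only if both are zero.

By the first property and induction over the layers, each pre-activation along $te_i+y$ is eventually a constant independent of $y$, or tends to an infinite limit independent of $y$. So the eventual pattern does not depend on $y$, and $b_i$ is affine. By the second property, the positive slopes $a_i$ are distinct.

The same holds for $g(-z)$. If $g$ is unbounded above on a coordinate axis, then one of these two functions has a positive slope. Its largest slope gives a dominant axis.

(2) For almost every $O\in SO(n)$, no column $Oe_j$ is parallel to a hyperplane of $g$. Then $O(te_j+y)$ eventually lies in a cell that does not depend on $y$. For $g(O\,\cdot)$, each $b_j$ is therefore affine, and $a_j=\langle u,Oe_j\rangle$ for one of the finitely many gradients $u$ of $g$.

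Let $u\ne0$ and $u'$ be gradients of $g$, and let $i\neq j$. The analytic function $O\mapsto\langle u,Oe_i\rangle-\langle u',Oe_j\rangle$ does not vanish identically on $SO(n)$. Indeed, since $n\ge3$, we can reverse column $i$ together with a column other than $i$ and $j$. This changes the sign of the first term only.

As $SO(n)$ is connected, the zero set of this function is null. So the positive slopes are distinct for almost every $O$.

Finally, (6) shows that $g_\infty$ is positive somewhere. Hence $a_1=g_\infty(Oe_1)>0$ on a nonempty open set of rotations. Almost every rotation in this set gives a dominant axis. ∎
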